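# Facets from K-minimal induced covers for the precedence constrained knapsack problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the polyhedron of the precedence constrained knapsack problem (PCKP). A set $C$ of at least $K\ge 2$ items is a $K$-minimal induced cover ($K$-MIC) if any $K-1$ of its items fit in the knapsack with their predecessors, but no $K$ of them do. Boland, Fricke, Froyland and Sotirov gave exact facet conditions for maximal cliques of the conflict graph, which belong to the case $K=2$. For every $K$ and every $K$-MIC, we give necessary and sufficient facet conditions for the $K$-cover inequality lifted on the predecessors shared by all $(K-1)$-subsets of $C$. The coefficients of such a facet form a greedy vector of a polymatroid. For a given $K$-MIC, this lifting and the associated separation problem therefore take polynomial time. The facet conditions can be tested in polynomial time when $K$ or $|C|-K$ is bounded, and testing them is NP-hard in general.

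*Keywords:* Precedence constrained knapsack problem; Cover inequalities; Lifting; Polymatroids.

## 1 Introduction

An instance of the *precedence constrained knapsack problem* (PCKP) has a set $\mathcal N$ of $n$ items, with values $c_i$ and positive integer weights $a_i$, a capacity $b$, and an acyclic digraph $(\mathcal N,\mathcal S)$. An arc $(i,j)$ means that item $i$ requires item $j$. The problem is

$$
\max\Big\{\sum_{i\in\mathcal N}c_ix_i \;:\; \sum_{i\in\mathcal N}a_ix_i\le b,\quad x_i\le x_j\ \text{ for }(i,j)\in\mathcal S,\quad x\in\{0,1\}^{\mathcal N}\Big\}.
$$

We denote its feasible set by $P$. The model occurs in mining, manufacturing and network design [3].

Boyd [4] began the study of $conv(P)$. Park and Park [12] lifted minimal induced covers on their predecessors and considered the choice of lifting order. Van de Leensel, van Hoesel and van de Klundert [15] obtained facets by sequentially lifting covers and $K$-covers that are minimal in Boyd's stronger sense. For ordinary covers they computed the predecessor coefficients in polynomial time, and showed that the other coefficients are strongly NP-hard to compute. Espinoza, Goycoolea and Moreno [8] later developed separation, strengthening and lifting methods, with emphasis on induced covers and cliques.

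Our starting point is the work of Boland, Fricke, Froyland and Sotirov [2], published with Bley as [3]. We use the numbering of [2]. Its Theorems 1 and 2 decide when a maximal clique $C$ of pairwise conflicting items gives a facet $\sum_{j\in C}x_j\le 1$ or $\sum_{j\in C}x_j\le x_i$. That paper also introduces $K$-MICs and identifies cliques with 2-MICs. It gives no facet conditions for $K\ge3$, and it notes that the polynomial lifting algorithm of [15] requires $K=|C|$.

We extend these theorems to all $K$-MICs, with no maximality assumption. Let $W$ be the set of predecessors required by every $(K-1)$-subset of $C$. We consider the inequalities

$$
\sum_{j\in C}x_j+\sum_{i\in W}\beta_i(1-x_i)\le K-1,\qquad \beta\in\mathbb R^W. \tag{1}
$$

Our main result, Theorem 2, determines exactly which of them define facets of $conv(P)$.

Section 2 introduces a polymatroid on $W$. Section 3 proves the facet conditions and gives algorithms for lifting, separation, testing and generating facets. Section 4 recovers the clique theorems and shows what changes for larger $K$: a rank condition is needed already for $K=3$, and the facet test is NP-hard for unbounded $K$. Section 5 gives examples.

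## 2 Notation and Properties of K-Minimal Induced Covers

### 2.1 Summary of Notation

Table 1 lists the basic notation. We write $\beta(U)=\sum_{i\in U}\beta_i$. The symbol $[\,\cdot\,]$ equals 1 if the enclosed statement holds and 0 otherwise.

| Notation | Definition |
|---|---|
| $A_i$ | item $i$ and all items it requires, directly or indirectly |
| $A(B)$ | $\bigcup_{i\in B}A_i$ |
| $H(B)$ | the total weight of $A(B)$ |
| $C,\ m$ | a $K$-MIC and its cardinality |
| $\ell$ | $m-K+1$ |
| $J_k$ | $\{j\in C:k\in A_j\}$, for $k\in\mathcal N$ |
| $J(U)$ | $\bigcup_{k\in U}J_k$ |
| $W$ | $\{k\in\mathcal N:\lvert J_k\rvert>\ell\}$, the *wide* predecessors |

Table 1: Summary of Notation

### 2.2 Wide Predecessors and Feasible Packings

A set $X\subseteq\mathcal N$ is *closed* if $A(X)=X$, and is a *packing* if also $H(X)\le b$. We identify packings with the points of $P$. A set $B$ with $H(B)>b$ is a *cover*. Items that lie in no packing can be deleted, so we make the usual assumption, under which $conv(P)$ has dimension $n$.

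**Assumption 1.** *$H(\{i\})\le b$ for every $i\in\mathcal N$.*

**Definition 1.** *Let $K\ge2$. A set $C$ with $|C|\ge K$ is a **$K$-MIC** if its subsets that are covers are exactly those with at least $K$ items. It is a **$K$-Boyd minimal cover ($K$-BMC)** if moreover $H(B)-a_j\le b$ for every $K$-subset $B$ of $C$ and every $j\in B$.*

No item of a $K$-MIC requires another. Otherwise we could delete the required item from a $K$-subset containing both without changing $H$. Hence Definition 1 agrees with [2].

Fix a $K$-MIC $C$. Then $1\le\ell\le m-1$, and $J_j=\{j\}$ for $j\in C$, so $W\cap C=\emptyset$. For $k\in\mathcal N$ and $T\subseteq C$ we have

$$
k\notin A(C\setminus T)\iff J_k\subseteq T. \tag{2}
$$

Taking $|T|=\ell$ shows that $W$ is the intersection of the sets $A(S)$ over all $(K-1)$-subsets $S$ of $C$. In particular, $W$ is a packing. It also follows that if terms $\beta_k(1-x_k)$ with $\beta_k\ge0$ are added to $\sum_{j\in C}x_j\le K-1$, validity forces $\beta_k=0$ outside $W$. This explains the form of (1).

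Call $U\subseteq W$ an *upper set* if $W\setminus U$ is closed.

**Lemma 1.** *Let $U$ be a nonempty upper set. Then $X_U=A(C\setminus J(U))\cup(W\setminus U)$ is a packing with $C\setminus X_U=J(U)$ and $W\setminus X_U=U$. If $A_k\cap U=\{k\}$, then $X_U\cup\{k\}$ is also a packing.*

*Proof.* Both sets are closed, and the two identities follow from (2). Since $|J(U)|>\ell$, some $(K-1)$-subset $S$ of $C$ contains $C\setminus J(U)$. Both sets lie in $A(S)$, so both have weight at most $b$. □

### 2.3 A Polymatroid on the Wide Predecessors

For $U\subseteq W$ put $f(U)=|J(U)|-\ell$ and

$$
\rho(U)=\min\Big\{\sum_{V\in\Pi}f(V):\ \Pi\text{ is a partition of }U\text{ into nonempty sets}\Big\},\qquad \rho(\emptyset)=0. \tag{3}
$$

This is the *Dilworth truncation* of the submodular function $f$. We use the theorem that the Dilworth truncation of a submodular function is submodular [14, Chapter 48]. Since $f$ is nondecreasing and is positive on nonempty sets, $\rho$ is also nondecreasing. The same construction underlies the count matroids of hypergraphs [11]. The greedy vectors below are those of Edmonds [7], restricted to orders that respect precedence (see [9]).

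**Lemma 2.** *If $U$ is an upper set, then every part of an optimal partition in (3) is an upper set.*

*Proof.* Suppose that $i\in A_k$, with $i$ and $k$ in different parts $V,V'$. Then $J(V)\cap J(V')\supseteq J_k$ has more than $\ell$ elements. Hence $f(V\cup V')<f(V)+f(V')$, contradicting optimality. So an item of $W$ that requires an item of a part lies in $U$, and then in that same part. □

**Definition 2.** *An order $w_1,\dots,w_p$ of $W$ is **admissible** if each $U_t=\{w_1,\dots,w_t\}$ is an upper set. Its **greedy vector** is given by $\beta_{w_t}=\rho(U_t)-\rho(U_{t-1})$. If $W=\emptyset$, the empty vector is greedy.*

For each $t$, fix an optimal partition of $U_t$ and call its parts the *blocks* of $U_t$.

**Lemma 3.** *A greedy vector $\beta$ is nonnegative and integral. It satisfies $\beta(U)\le\rho(U)$ for all $U\subseteq W$, and $\beta(V)=f(V)$ for every block $V$.*

*Proof.* The first statement holds because $\rho$ is integral and nondecreasing. By submodularity,

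$$
\beta(U)\le\sum_{t:\,w_t\in U}\big(\rho(U\cap U_t)-\rho(U\cap U_{t-1})\big)=\rho(U).
$$

Thus $\beta(V)\le f(V)$ for each block $V$ of $U_t$. Summed over these blocks, both sides equal $\rho(U_t)$, so equality holds for each. □

## 3 K-MIC-Based Facets for the PCKP Polyhedron

We first determine when (1) is valid.

**Lemma 4.** *Inequality (1) is valid for $P$ if and only if $\beta(U)\le\rho(U)$ for every upper set $U$.*

*Proof.* By Lemma 2 and (3), the condition is equivalent to $\beta(U)\le f(U)$ for all nonempty upper sets. At $X_U$ the left side of (1) is $m-|J(U)|+\beta(U)$, and the right side is $m-\ell$. This proves necessity.

Conversely, let $X$ be a packing, so that $U=W\setminus X$ is an upper set. If $U=\emptyset$, then (1) holds because $|X\cap C|\le K-1$. Otherwise $X\cap C\subseteq C\setminus J(U)$, and the left side is at most $m-|J(U)|+f(U)=K-1$. □

For valid (1), let $F_\beta$ be the face of $conv(P)$ that it defines.

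**Condition 1.** *The vector $\beta$ is the greedy vector of an admissible order.*

By Lemmas 3 and 4, Condition 1 implies that (1) is valid. It also implies that $X_V\in F_\beta$ for every block $V$.

**Lemma 5.** *If (1) defines a facet of $conv(P)$, then Condition 1 holds.*

*Proof.* Let $\mathcal U$ be the family of upper sets $U$ with $\beta(U)=\rho(U)$. It contains $\emptyset$. By Lemma 4 and submodularity, it is closed under union and intersection.

Suppose that some $d\ne0$ has $d(U)=0$ for all $U\in\mathcal U$. For small $\varepsilon>0$, both $\beta+\varepsilon d$ and $\beta-\varepsilon d$ give valid inequalities. Both hold with equality on $F_\beta$, and they are not proportional. This is impossible for a facet.

Hence the incidence vectors of $\mathcal U$ span $\mathbb R^W$. So $W\in\mathcal U$, and for any two items of $W$ some member of $\mathcal U$ contains exactly one. Take a maximal chain in $\mathcal U$. If consecutive members $U\subset U'$ differed in at least two items, we could choose $V\in\mathcal U$ separating two of them and insert $U\cup(V\cap U')$. The chain therefore adds one item at a time. It gives an admissible order with greedy vector $\beta$. □

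Now assume Condition 1, and put $Z=\{i\in W:\beta_i>0\}$. For $T\subseteq C$ define

$$
s(T)=|T|-\ell-\sum_{i\in Z}\beta_i\,[J_i\subseteq T].
$$

This function is submodular, since each $T\mapsto[J_i\subseteq T]$ is supermodular. If $|T|\ge\ell$, then $s(T)$ is the slack of (1) at the packing $A(C\setminus T)$, so $s(T)\ge0$. Call $T$ *tight* if $|T|\ge\ell$ and $s(T)=0$. Every $\ell$-subset of $C$ is tight, and every larger tight set contains $J_z$ for some $z\in Z$.

**Lemma 6.** *Let $X$ be a packing and $T=C\setminus X$. Then $X\in F_\beta$ if and only if $T$ is tight and $X\cap Z\subseteq A(C\setminus T)$.*

*Proof.* We have $|T|\ge\ell$ and $A(C\setminus T)\subseteq X$. The slack at $X$ is $s(T)+\beta\big((X\cap Z)\setminus A(C\setminus T)\big)$, and both terms are nonnegative. □

**Definition 3.** *An item $k\notin C\cup W$ is **free** if there is a tight set $T$ such that $S=C\setminus T$ satisfies*

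$$
k\notin A(S),\qquad A_k\cap(C\cup Z)\subseteq A(S),\qquad H(S\cup\{k\})\le b. \tag{4}
$$

*Otherwise $k$ is **locked**. Let $L$ be the set of locked items, and let $I=C\cup Z\cup L$.*

When $|S|=K-1$, the second requirement in (4) follows from the third. Indeed $Z\subseteq A(S)$, and the packing $A(S\cup\{k\})$ contains at most $K-1$ items of $C$.

**Lemma 7.**

*(i) If $k\notin I$, then $F_\beta$ contains two packings that differ only in $k$.*

*(ii) If $k\in I$ and $X\in F_\beta$ is a packing, then $k\notin X$ if and only if $J_k\subseteq C\setminus X$.*

*Proof.* (i) If $k$ is free, choose $S$ as in (4) and let $X=A(S\cup\{k\})$. No other item of $X$ requires $k$, so $X$ and $X\setminus\{k\}$ are packings. Both lie in $F_\beta$ by Lemma 6.

Otherwise $k=w_t\in W\setminus Z$ for some $t$. Let $V$ be the block of $U_t$ containing $k$. Admissibility gives $A_k\cap V=\{k\}$. By Lemma 1 and $\beta_k=0$, both $X_V$ and $X_V\cup\{k\}$ lie in $F_\beta$.

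(ii) Put $T=C\setminus X$. If $J_k\not\subseteq T$, then $k\in A(C\setminus T)\subseteq X$. Suppose instead that $J_k\subseteq T$ and $k\in X$. Clearly $k\notin C$, and Lemma 6 gives $k\notin Z$. Since $A_k\subseteq X$, Lemma 6 also shows that $T$ is tight and satisfies (4). So $k\notin L$, a contradiction. □

The equation of $F_\beta$ can be written as

$$
\sum_{j\in C}(1-x_j)-\sum_{i\in Z}\beta_i(1-x_i)=\ell. \tag{5}
$$

Let $E$ be the space of all $\lambda\in\mathbb R^{\mathcal N}$ such that $\sum_k\lambda_k(1-x_k)=0$ on $F_\beta$. As $\ell\ne0$, every affine equation satisfied by $F_\beta$ is uniquely the sum of one of these and a multiple of (5). The face is nonempty, so

$$
\dim F_\beta=n-1-\dim E. \tag{6}
$$

### 3.1 Case 1: No locked items

**Theorem 1.** *Let $C$ be a $K$-MIC. If Condition 1 holds and $L=\emptyset$, then (1) defines a facet of $conv(P)$.*

*Proof.* Let $\lambda\in E$. By Lemma 7(i), $\lambda$ vanishes outside $C\cup Z$. For each $\ell$-subset $T$ of $C$, the packing $A(C\setminus T)$ contains $W$, so $\lambda(T)=0$. Since $1\le\ell\le m-1$, exchanging one element of $T$ shows that $\lambda$ is constant on $C$, and hence zero there.

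The packings $X_V$ now give $\lambda(V)=0$ for every block $V$. Thus $\lambda(U_t)=0$ for every $t$, and $\lambda=0$. Apply (6). □

### 3.2 Case 2: Locked items allowed

Locked items need not prevent a facet, as Section 5 shows. There can be exponentially many tight sets, but we can measure the effect of the locked items with a matrix of order at most $n$.

Let $z\in Z$. The intersection of two tight sets containing $J_z$ has more than $\ell$ elements. So $s$ is nonnegative on their intersection and union, and by submodularity both are tight. For $k\in I$, we may therefore define $T_{z,k}$ as the smallest tight set containing $J_z\cup J_k$, provided that some tight set contains it. Let $\mathcal T^*$ be the family of all these sets, for $z\in Z$ and $k\in I$. Define the $I\times I$ matrix $\Gamma$ by

$$
\Gamma_{ik}=\binom{m-|J_i\cup J_k|}{K-1}+\big|\{T\in\mathcal T^*:J_i\cup J_k\subseteq T\}\big|. \tag{7}
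$$

**Condition 2.** *The matrix $\Gamma$ is nonsingular.*

**Lemma 8.** *Let $Y$ have a row for each tight set $T$, a column for each $k\in I$, and entries $[J_k\subseteq T]$. Then $\ker Y=\ker\Gamma$.*

*Proof.* Let $Y'$ consist of the rows indexed by the $\ell$-subsets of $C$ and by $\mathcal T^*$. These two families are disjoint. A set $J\subseteq C$ lies in exactly $\binom{m-|J|}{K-1}$ of the $\ell$-subsets. Hence $\Gamma=Y'^{\top}Y'$ and $\ker\Gamma=\ker Y'\supseteq\ker Y$.

Let $Y'\lambda=0$ and fix $z\in Z$. Let $\mathcal R$ be the family of distinct sets $T_{z,k}$, $k\in I$. For $R\in\mathcal R$ put $\mu_R=\sum_{k:\,T_{z,k}=R}\lambda_k$. A tight set $T\supseteq J_z$ contains $J_k$ exactly when $T_{z,k}$ exists and lies in $T$. For such $T$, therefore,

$$
(Y\lambda)_T=\sum_{R\in\mathcal R,\ R\subseteq T}\mu_R .
$$

The left side is zero for $T\in\mathcal R$. Induction on $|R|$ gives $\mu_R=0$ for all $R$. So $(Y\lambda)_T=0$ for every tight $T\supseteq J_z$. Every tight set has size $\ell$ or contains some $J_z$, and hence $Y\lambda=0$. □

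We can now prove the main result.

**Theorem 2.** *Let $K\ge2$, let $C$ be any $K$-MIC, and let $\beta\in\mathbb R^W$. Then (1) defines a facet of $conv(P)$ if and only if Conditions 1 and 2 hold. Moreover, whenever Condition 1 holds,*

$$
\dim F_\beta=n-1-\dim\ker\Gamma .
$$

*Proof.* By Lemma 5 it suffices to prove the formula. By Lemma 7(i), every $\lambda\in E$ is supported on $I$. For any $\lambda$ supported on $I$ and any packing $X\in F_\beta$, Lemma 7(ii) shows that $\sum_k\lambda_k(1-x_k)=(Y\lambda)_{C\setminus X}$. By Lemma 6, the sets $C\setminus X$ that arise are exactly the tight sets. Thus $E$ is isomorphic to $\ker Y$. Apply Lemma 8 and (6). □

### 3.3 Lifting, Separation and Testing

In the algorithms below, $C$ is supplied as a $K$-MIC, and we do not count the time needed to verify this. We use the fact that for $\gamma\ge0$, a function $c|T|-\sum_i\gamma_i[J_i\subseteq T]$ can be minimized over an interval $T_0\subseteq T\subseteq T_1$ with one minimum cut. This is a maximum closure problem [13]. Atamtürk and Zhang [1] used closure problems to compute lifting coefficients for a related flow set.

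**Theorem 3.** *Let a $K$-MIC $C$ be given, with $K$ part of the input.*

*(i) The greedy vector of an admissible order can be computed with $|W|$ minimum cuts, by*

$$
\beta_{w_t}=\min_{J_{w_t}\subseteq T\subseteq C}\Big(|T|-\ell-\sum_{u<t}\beta_{w_u}[J_{w_u}\subseteq T]\Big). \tag{8}
$$

*(ii) Let $x^*\in[0,1]^{\mathcal N}$ satisfy the precedence constraints. Order $W$ by nondecreasing $x_i^*$, placing successors first in ties. The resulting greedy vector maximizes the left side of (1) at $x^*$ over all valid inequalities (1).*

*(iii) For rational $\beta$, one can decide whether (1) defines a facet in time $\binom{m}{K-1}$ times a polynomial in the input size. This is polynomial if $K$ or $m-K$ is bounded.*

*Proof.* (i) Since $s(T)\ge0$ and $\beta\ge0$, each expression in (8) is at least $\beta_{w_t}$. Let $V$ be the block of $U_t$ containing $w_t$. For $T=J(V)$ the expression is at most $f(V)-\beta(V\setminus\{w_t\})=\beta_{w_t}$.

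(ii) The order is admissible. Put $y_t=1-x^*_{w_t}$ and $y_{p+1}=0$. If $\beta'$ gives a valid inequality, Lemma 4 yields

$$
\sum_t\beta'_{w_t}y_t=\sum_t(y_t-y_{t+1})\beta'(U_t)\le\sum_t(y_t-y_{t+1})\rho(U_t).
$$

The greedy vector attains equality.

(iii) To test Condition 1, start with $U=\emptyset$. Repeatedly add an item so that $U$ remains an upper set with $\beta(U)=\rho(U)$, computing increments of $\rho$ by (8). If this reaches $W$, then $\beta$ is greedy. Conversely, suppose that $\beta$ is greedy with prefixes $U_t$, and that $U\neq W$. For the first $U_t\not\subseteq U$, the set $U\cup U_t$ is an allowed next step, because the upper sets on which $\beta$ equals $\rho$ are closed under union. So the test is correct.

Next we decide whether an item $k\notin C\cup W$ is free. Test the $\binom m{K-1}$ tight sets of size $\ell$ directly. Any larger tight set contains some $J_z$. For each $z\in Z$, consider

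$$
s_k(T)=|T|-\ell-\sum_{i\in Z\setminus A_k}\beta_i[J_i\subseteq T]\qquad\text{for }J_z\cup J_k\subseteq T\subseteq C\setminus A_k .
$$

On this interval $s_k\ge s\ge0$. Its zeros are exactly the tight sets containing $J_z$ that meet the first two requirements of (4). By submodularity they are closed under union. The largest zero, if there is one, is found by minimizing $(m+1)s_k(T)-|T|$. It suffices to test the weight requirement for that set, since $H((C\setminus T)\cup\{k\})$ is nonincreasing in $T$.

Finally, find each $T_{z,k}$, or see that it does not exist, by minimizing $(m+1)s(T)+|T|$ over $T\supseteq J_z\cup J_k$. Form $\Gamma$, whose entries have $O(n)$ bits, and compute its rank. □

### 3.4 Generating Facets

For fixed $K$, a facet can also be constructed in polynomial time. The first procedure is standard sequential lifting, as in [15], made efficient by the integrality and nonnegativity of $\beta$. The second follows the replacement idea of Procedures 1 and 2 in [2].

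**Procedure 1.** *Start from (1) with $\beta$ greedy, and let $\mathcal N'=A(C)$. While $\mathcal N'\ne\mathcal N$, choose $k\notin\mathcal N'$ with $A_k\setminus\{k\}\subseteq\mathcal N'$. With $g$ the current left side, put*

$$
\alpha_k=K-1-\max\{g(X):X\text{ a packing},\ k\in X\subseteq\mathcal N'\cup\{k\}\}.
$$

*Add $\alpha_kx_k$ to $g$, and add $k$ to $\mathcal N'$.*

**Procedure 2.** *Start from a cover $B$. If some $B\setminus\{j\}$ is a cover, delete $j$. Otherwise, if $(B\setminus\{j\})\cup\{k\}$ is a cover for some $j\in B$ and $k\in A_j\setminus\{j\}$, replace $j$ by $k$. Repeat until neither step applies. Then run Procedure 1 with $C=B$, $K=|B|$ and any greedy vector.*

**Theorem 4.**

*(i) Let $C$ be a $K$-MIC and let $\beta$ be greedy, with no item of $A(C)$ locked. Procedure 1 produces a facet of $conv(P)$ containing $F_\beta$.*

*(ii) Let $B$ be a cover with at most $K$ items, such as a $K$-subset of any $K$-MIC. Procedure 2 produces a facet-defining inequality that, with the bounds and precedence constraints, implies $\sum_{j\in B}x_j\le|B|-1$.*

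*Both run in time $n^K$ times a polynomial in the input size.*

*Proof.* (i) Theorem 1 applies to the instance restricted to $A(C)$. Each step preserves validity and adds a tight point with $x_k=1$, so it preserves the facet property. If $X$ is a packing in the maximization, then so is $X\setminus\{k\}$ in the previous instance. Hence $g(X)\le K-1$, and $\alpha_k$ is a nonnegative integer. The final face therefore contains $F_\beta$.

Let $X$ attain the maximum, and let $Q$ consist of its items that lie in $C$ or have received a positive $\alpha_i$. Every term of $g$ is nonnegative, and each item of $Q$ contributes at least 1. So $|Q|\le K-1$. The packing $A(Q\cup\{k\})\subseteq X$ has value at least $g(X)$. It thus suffices to enumerate sets of at most $K-1$ items.

(ii) A deletion reduces $|B|$ and does not enlarge $A(B)$. A replacement is made only when $B$ is an inclusion-minimal cover, so it removes $j$ from $A(B)$, adds nothing to $A(B)$, and preserves $|B|$. There are therefore at most $2n$ steps. At each step the new cover inequality implies the old one, using $x_j\le1$ or $x_j\le x_k$.

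The final $B$ is a $|B|$-MIC, with $|B|\ge2$ by Assumption 1, and has $\ell=1$. Any $k\in A(B)\setminus(B\cup W)$ has $J_k=\{j\}$ for some $j$. Since no replacement applies, $S=B\setminus\{j\}$ shows that $k$ is free. Apply (i). □

## 4 Comparison with Clique-Based and Cover-Based Approaches

### 4.1 Cliques, Minimal Induced Covers and K-BMCs

For the three classes considered in earlier work, Condition 2 takes a simple form.

**Corollary 1.** *Let $C$ be a $K$-MIC, and suppose that $K=2$, or $K=|C|$, or $C$ is a $K$-BMC. Then (1) defines a facet if and only if $\beta$ is greedy and no item is locked. For a $K$-BMC, no item of $A(C)$ is locked.*

*Proof.* In view of Lemma 5 and Theorem 1, let $\beta$ be greedy and let $k$ be locked. If $K=2$, a packing contains at most one item of $C$. If $K=|C|$, then $|J_k|\le1$. If $k\notin A(C)$, then $J_k=\emptyset$. In each case Lemma 7(ii) gives $x_k=\sum_{j\in J_k}x_j$ on $F_\beta$. This is not a multiple of (5), so $F_\beta$ is not a facet.

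It remains to prove the last statement. Let $k\in A(C)\setminus(C\cup W)$. Choose $j\in J_k$ and an $\ell$-subset $T\supseteq J_k$ of $C$, and put $S=C\setminus T$. Then $k\notin A(S)$ and $A(S\cup\{k\})\subseteq A(S\cup\{j\})\setminus\{j\}$. The last set has weight at most $b$ when $C$ is a $K$-BMC, so $k$ is free. □

In particular, Theorem 4(i) applies to every $K$-BMC.

To recover the theorems of [2], take $K=2$. Then $W=\bigcap_{j\in C}A_j$, and $\rho(U)=1$ for all nonempty $U$.

- If $W=\emptyset$, the tight sets are the sets $C\setminus\{j\}$. An item $k\notin C$ is free exactly when $H(\{j,k\})\le b$ for some $j\in C\setminus J_k$.
- If $W\ne\emptyset$, the greedy vectors are the unit vectors of the items $i\in W$ that no other item of $W$ requires. Inequality (1) becomes $\sum_{j\in C}x_j\le x_i$. The one additional tight set, $C$, frees exactly the items that do not require $i$. The other items must pass the preceding test.

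For a maximal clique, all items outside $A(C)$ pass the test. What remains is Condition 1 or Condition 2 of [2], respectively. Related clique facets for systems of two-variable inequalities were studied by Johnson and Padberg [10].

When $K=|C|$, polynomial predecessor lifting and its connection with supermodularity are due to [15], and lifting orders were considered in [12]; see also [8]. The contribution of Theorem 3(i) and (ii) is the range $2<K<|C|$.

Under one further hypothesis, the greedy vectors account for all nontrivial facets through the face of the $K$-cover inequality.

**Corollary 2.** *Let $C$ be a $K$-MIC. Suppose that each $k\notin C\cup W$ has a $(K-1)$-subset $S\subseteq C$ with $k\notin A(S)$ and $H(S\cup\{k\})\le b$. Apart from bounds and precedence constraints on $W$, the facets containing $\{x\in conv(P):\sum_{j\in C}x_j=K-1\}$ are exactly those given by (1) with $\beta$ greedy.*

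*Proof.* Every greedy vector has $L=\emptyset$ and so gives a facet. That facet contains the stated face, on which $x_i=1$ for all $i\in W$.

Conversely, consider a facet containing this face. The packings $A(S\cup\{k\})$ and $A(S\cup\{k\})\setminus\{k\}$ show that its coefficients vanish outside $C\cup W$. The packings $A(S)$ with $S\subseteq C$ and $|S|=K-1$ then show that it has the form

$$
\mu\Big(\sum_{j\in C}x_j-(K-1)\Big)+\sum_{i\in W}\gamma_i(1-x_i)\le0.
$$

The packing $W$ gives $\mu\ge0$. If $\mu>0$, apply Lemma 5. If $\mu=0$, recall that every closed subset of $W$ is a packing. The bounds and precedence constraints on $W$ form a totally unimodular system, so they imply the inequality. As it defines a facet, it is a positive multiple of one of them. □

### 4.2 Differences between Cliques and General K-MICs

The rank condition disappears for $K=2$. For $K=3$ it already expresses the nonsingularity of an arbitrary 0-1 matrix.

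**Proposition 1.** *Given a $q\times q$ 0-1 matrix $M$, one can construct in polynomial time an instance with a 3-MIC $C$ such that $\sum_{j\in C}x_j\le2$ defines a facet if and only if $M$ is nonsingular.*

*Proof.* Let $C=\{0,1,\dots,q,u,v,w\}$. Every other item $k$ requires nothing, and is specified by its weight and the set $J_k$. Create *heavy* items of weight 2 as follows:

- one with $J_k=\{i,j\}$ for each pair $1\le i<j\le q$;
- one with $J_k=\{0\}\cup\{j:M_{rj}=1\}$ for each row $r$.

For each pair in $C$, add *light* items of weight 1, with that pair as $J_k$, until the common predecessors of the pair weigh exactly $\omega=2q+2$. Choose weights $a_j\ge2$ on $C$ so that all $H(\{j\})$ have a common value $\Delta$. Set $b=2\Delta-\omega+1$.

Every pair $S\subseteq C$ has $H(S)=b-1$, so $C$ is a 3-MIC. Here $\ell=q+2$ and $W=\emptyset$. Light items are free and heavy items are locked. By Theorem 2 and Lemma 8, we have a facet exactly when the functions $S\mapsto[J_k\cap S=\emptyset]$, for $k\in C\cup L$, are linearly independent on pairs $S$.

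The functions with $k\in C$ span the same space as the functions $[j\in S]$, and this space contains the constants. Also,

$$
[J_k\cap S=\emptyset]=1-|J_k\cap S|+[S\subseteq J_k].
$$

We may therefore test instead the functions $[j\in S]$ for $j\in C$ and $[S\subseteq J_k]$ for $k\in L$.

Consider a vanishing combination of them. A pair meeting $\{u,v,w\}$ lies in no heavy $J_k$. These pairs force the coefficients of $[j\in S]$ to vanish, first for $j=u,v,w$ and then for all $j$. Let $\mu_r$ be the coefficient of the heavy item for row $r$. The pairs $\{0,j\}$ with $1\le j\le q$ impose $\mu^\top M=0$. Each remaining pair only determines the coefficient of its own heavy item from $\mu$. So a nonzero vanishing combination exists exactly when $M$ is singular. □

The enumeration in Theorem 3(iii) also cannot be avoided, under standard assumptions. Deciding whether a graph on $m$ vertices has a clique of size $q$ is NP-hard, and W[1]-hard with parameter $q$ [6]. Under the Exponential Time Hypothesis (ETH), it has no algorithm with running time $h(q)m^{o(q)}$ for any computable $h$ [5].

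**Theorem 5.** *Deciding whether $\sum_{j\in C}x_j\le K-1$ defines a facet is NP-hard, even for $K$-BMCs with $W=\emptyset$ and polynomially bounded weights. It is W[1]-hard with parameter $K$, and also with parameter $\ell$. Under ETH, it cannot be solved in time $h(K)n^{o(K)}$ or $h(\ell)n^{o(\ell)}$ for any computable $h$.*

*Proof.* Take a graph with vertex set $C$, and let $2\le q\le m-2$. Write $e(S)$ for the number of edges inside $S$. For each edge, create an item of weight 1 required by its two ends. Add one item $k$ that occurs in no precedence constraint. Both constructions below have $\ell\ge2$, so $W=\emptyset$. Once $C$ is shown to be a $K$-BMC, Corollary 1 says that we have a facet exactly when $H(S)+a_k\le b$ for some $(K-1)$-subset $S$ of $C$.

*Parameter $K$.* Set

$$
K=q+1,\qquad a_j=2m^2-\deg(j)\ \ (j\in C),\qquad a_k=m+\binom q2,\qquad b=2m^2q+m .
$$

Then $H(S)=2m^2|S|-e(S)$, so $C$ is a $K$-MIC. For a $K$-subset $B$ and $j\in B$ we have $H(B)-a_j\le H(B\setminus\{j\})+\deg(j)\le b$, so $C$ is a $K$-BMC. Item $k$ fits with a $q$-set $S$ exactly when $e(S)\ge\binom q2$.

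*Parameter $\ell$.* Set

$$
K=m-q+1,\qquad a_j=2m^2\ \ (j\in C),\qquad a_k=\binom q2,\qquad b=2m^2(K-1)+e(C).
$$

Now $H(S)=2m^2|S|+e(C)-e(C\setminus S)$, so $C$ is a $K$-BMC with $\ell=q$. Item $k$ fits with a $(K-1)$-set $S$ exactly when $e(C\setminus S)\ge\binom q2$.

In both cases $n\le m^2$, and we have a facet exactly when the graph has a clique of size $q$. □

## 5 Application to PCKP Examples

**Example 1.** In Example 1 of [2], the set $C=\{4,5,6,7\}$ is a 3-BMC to which the polynomial lifting algorithm used there does not apply. That paper suggests the strengthened right-hand sides $x_{10}+1$ and $x_{11}+1$. Its table of clique facets shows that $J_{10}=\{4,5,6\}$ and $J_{11}=\{5,6,7\}$. With $\ell=2$ we get $\rho(\{10\})=\rho(\{11\})=1$ and $\rho(\{10,11\})=2$. Lemma 4 gives the valid inequality

$$
x_4+x_5+x_6+x_7\le x_{10}+x_{11},
$$

which dominates both.

**Example 2.** Take six items with weights $(1,1,2,2,1,1)$ and $b=5$. Items 1 and 2 require item 6, and items 3 and 6 require item 5. Any two items fit together, so the conflict graph has no edges. The set $C=\{1,2,3,4\}$ is a 3-MIC. It is not a 3-BMC, because $H(\{1,3,4\})-a_1=6$.

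Here $J_5=\{1,2,3\}$, $J_6=\{1,2\}$ and $W=\{5\}$. The greedy inequality is

$$
x_1+x_2+x_3+x_4\le1+x_5. \tag{9}
$$

The tight sets are the six pairs and $\{1,2,3\}$. Item 6 is locked: $T=\{1,2\}$ fails the third requirement of (4), and $T=\{1,2,3\}$ fails the second. Nevertheless (9) defines a facet, since the packings $A(S)$ for

$$
S=\{1,2\},\ \{1,3\},\ \{1,4\},\ \{2,3\},\ \{3,4\},\ \{4\}
$$

are affinely independent and satisfy it with equality. So the direct analogue of the clique conditions, that no item be locked, is not necessary when $K=3$.

## 6 Conclusions and Future Work

Theorem 2 characterizes the facets of the form (1) for every $K$-MIC, and contains the clique theorems of [2] as the case $K=2$. For a given $K$-MIC, lifting on the wide predecessors and separation take polynomial time. Testing the facet property is polynomial when $K$ or $|C|-K$ is bounded, and under ETH the exponent cannot be made sublinear in either parameter.

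Two questions remain. Theorem 2 does not treat inequalities with nonzero coefficients outside $C\cup W$, although Theorem 4 constructs such facets. Also, for a general $K$-MIC, the facet produced by Procedure 2 need not contain the face of the original $K$-cover inequality. We do not know whether a facet containing that face can always be found in polynomial time for fixed $K\ge3$.
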